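# The Covert Capacity Region of a Quantum MAC with a Helper: A Formula for Regular Channels and No Computable Limit in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two transmitters, assisted by a helper that knows both messages, wish to communicate over a finite-dimensional quantum multiple-access channel (MAC) without being detected. They share no key or entanglement, and their encoders are arbitrary. ZivariFard, Chou, and Wang gave an inner bound for this problem. We determine the covert capacity region, in multi-letter form, for every channel that meets a strict feasibility condition. This condition, which we call regularity, holds whenever their bound is nonempty. We then show that no limit of computable finite-block expressions gives the covert sum capacity of all channels. From any Turing machine we construct a channel whose region contains $(1,1)$ if the machine halts on every input, and equals $\{(0,0)\}$ otherwise. The covert sum capacity is therefore uncomputable even with an oracle for the halting problem.

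## I. Introduction

A transmission is covert if a warden cannot distinguish it from silence. On most memoryless channels this limits the message to order $\sqrt n$ bits in $n$ channel uses, for one transmitter [3], [4] and for several [5]. Positive rates become possible when the transmitters can jointly imitate the silent state. ZivariFard, Chou, and Wang [1] used a helper for this purpose and derived an inner bound for quantum MACs. ZivariFard and Wang [2] extended the bound to general message sets. They also gave a matching converse for classical-quantum channels with deterministic encoders.

This paper treats the model of [1] with general quantum channels and unrestricted encoders. There are two results.

- Theorem 1 gives the covert capacity region of every regular channel. This covers all channels on which the bound of [1] is nonempty. The formula is multi-letter.
- Theorem 2 shows that regularity cannot be dropped. Deciding whether a general channel supports a positive covert rate is $\Pi_2$-hard, even when the sum capacity is promised to be $0$ or at least $2$. Hence no computable regularization of the bounds in [1], [2], or of any other bound, is tight for all channels.

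The proof of Theorem 1 uses the simultaneous decoder of Fawzi et al. [6] and the mean-zero decomposition of [7], [8], with estimates that are uniform in the length of the underlying block. For Theorem 2 we build a channel on which random fluctuations create a shortfall of $\omega(\sqrt n)$ bits, while a square-root-law link as in [3] supplies $o(\sqrt n)$ bits. The supply covers the shortfall exactly when a certain matrix rank inequality fails for every constant.

The construction borrows several ideas. The words that represent counter machines are standard [9], [10]. Doubling a dimension at each step of a computation is an idea of Mehta, Slofstra, and Zhao [11]. Equations are encoded by subspaces in the manner of von Staudt, which Kühne and Yashfe [12] used to prove undecidability in the rank metric. We pass from arbitrary states to stabilizer states by the inverse theorem of Arunachalam, Bravyi, and Dutt [13], which rests on [14], and by a greedy decomposition as in [15].

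Other capacities were recently shown to be uncomputable. The quantum capacity is treated in [16]. The introduction of [17] reviews such results for relay and interference channels and for the classical capacity of a quantum channel. The last of these already makes the covert region uncomputable, by taking a trivial warden. However, the classical and quantum capacities are suprema of computable sequences, so a halting oracle computes them. Theorem 2 shows that it does not compute the covert capacity.

*Notation:* Logarithms are binary, and $[n]=\{1,\dots,n\}$. The identity operator is $\mathbb I$, and $\overline{\mathrm{tr}}\,\Lambda=\operatorname{Tr}\Lambda/\operatorname{Tr}\mathbb I$. A channel is *rational* if its Choi matrix has entries in $\mathbb Q(i)$. A Turing machine is *total* if it halts on every input. Dimensions and ranks of finite vector spaces and their maps are over $\mathbb F_2$.

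## II. Problem Statement

Let $\mathcal N_{A_1A_2A_3\to BE}$ be a finite-dimensional channel. The receiver holds $B$, the warden holds $E$, and Transmitter 3 is the helper. In the absence of communication each transmitter sends a fixed innocent state, and the warden then receives $\rho_0$.

**Definition 1.** A $(J_1,J_2,n)$ code consists of:

- independent uniform messages $M_1\in[J_1]$ and $M_2\in[J_2]$;
- arbitrary states $\theta_1^{m_1}$, $\theta_2^{m_2}$, $\theta_3^{m_1m_2}$ on $A_1^n$, $A_2^n$, $A_3^n$, whose tensor product is the channel input;
- a decoding measurement on $B^n$.

We write $P_e$ for the average error probability and $\tau_{E^n}$ for the warden's average state.

**Definition 2.** A pair $(R_1,R_2)$ is achievable if there are $(\lfloor2^{nR_1}\rfloor,\lfloor2^{nR_2}\rfloor,n)$ codes with $P_e\to0$ and $\|\tau_{E^n}-\rho_0^{\otimes n}\|_1\to0$. The covert capacity region $\mathcal C$ is the closure of the set of achievable pairs. The covert sum capacity is $C_\Sigma=\max_{\mathcal C}(R_1+R_2)$.

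## III. Main Results

### A. Regular Channels

An *$\ell$-letter ensemble* consists of finite random variables $X_1,X_2,X_3$, with $X_1$ independent of $X_2$, and states $\theta_t^{x_t}$ on $A_t^\ell$. Sending their product through $\mathcal N^{\otimes\ell}$ defines

$$
\begin{aligned}
b_1&=\tfrac1\ell I(X_1,X_3;B^\ell|X_2), & e_1&=\tfrac1\ell I(X_1;E^\ell),\\
b_2&=\tfrac1\ell I(X_2,X_3;B^\ell|X_1), & e_2&=\tfrac1\ell I(X_2;E^\ell),\\
b_{12}&=\tfrac1\ell I(X_1,X_2,X_3;B^\ell), & e_{12}&=\tfrac1\ell I(X_1,X_2,X_3;E^\ell).
\end{aligned}
$$

Put $R_{12}=R_1+R_2$. Let $\mathcal R_{\ell,\delta}$ be the set of nonnegative pairs for which some $\ell$-letter ensemble satisfies

$$
\|\rho_{E^\ell}-\rho_0^{\otimes\ell}\|_1\le\delta,\qquad e_S-\delta\le R_S\le b_S+\delta\quad(S\in\{1,2,12\}).\tag{1}
$$

The channel is *regular* if some ensemble, of any length $\ell$, has $\rho_{E^\ell}=\rho_0^{\otimes\ell}$ and $e_S<b_S$ for all three $S$.

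**Theorem 1 (Covert Capacity Region).** *Every channel satisfies*

$$
\mathcal C\subseteq\mathcal R_\infty\triangleq\bigcap_{\delta>0}\ \bigcup_{\ell_0\ge1}\ \bigcap_{\ell\ge\ell_0}\mathcal R_{\ell,\delta}.
$$

*If the channel is regular, then $\mathcal C=\mathcal R_\infty$.*

The proof is in Section IV. Tensor powers of an ensemble, padded with innocent states, show that $\mathcal R_{\ell,0}\subseteq\mathcal R_\infty$. This gives the following inner bound.

**Corollary 1 (Finite-Letter Inner Bounds).** *For a regular channel, $\mathcal R_{\ell,0}\subseteq\mathcal C$ for every $\ell$.*

Independence gives $I(X_1;E)\le I(X_1,X_3;E|X_2)$, and likewise for $X_2$. So any ensemble admitted by [1, Theorem 2] makes the channel regular. The proof of that theorem ends with three upper and three lower bounds on the rates, and the pairs that satisfy them lie in $\mathcal R_{1,0}$. The statement of that theorem omits the lower bounds. They are needed, as the next example shows.

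**Example 1.** Transmitter $t$ sends $u_t\in\{*\}\cup\mathbb F_2^2$, where $*$ is innocent. If all three send $*$, the receiver gets two fair bits and the warden gets an independent fair bit. If none sends $*$ and $u_1+u_2=u_3$, the receiver gets $u_3$ and the warden gets the first bit of $u_2$. Otherwise the receiver gets two fair bits and the warden gets an alarm symbol.

With uniform $X_1,X_2$ and $X_3=X_1+X_2$, the region stated in [1, Theorem 2] contains $(3/2,1/4)$. Yet every achievable pair has $R_1\le R_2$, as shown in Section V-D.

### B. General Channels

**Theorem 2 ($\Pi_2$-Hardness).** *There is an algorithm that maps a Turing machine $\mathsf P$ to a rational quantum MAC with a helper, with a classical output for the warden, such that:*

1. *if $\mathsf P$ is total, then $(1,1)\in\mathcal C$;*
2. *if $\mathsf P$ is not total, then $\mathcal C=\{(0,0)\}$.*

*None of these channels is regular, and each has $\mathcal R_{1,0}\ne\{(0,0)\}$.*

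The proof is in Section V. In the first case positive rates are achievable although the bound of [1] is empty for every tensor power of the channel. In the second case $\mathcal C\neq\mathcal R_\infty$.

**Corollary 2 (No Computable Limit).** *No algorithm with a halting oracle approximates $C_\Sigma$ for all rational channels with error less than $1$. There is no computable real function $f(\mathcal N,\ell)$ whose limit, lower limit, supremum, or infimum over $\ell$ equals $C_\Sigma$ for all rational channels.*

*Proof.* The set of total machines is $\Pi_2$-complete. Hence it is not in $\Sigma_2$ and is not decidable with a halting oracle [19]. This proves the first claim.

For the second, let $\tilde f$ be a computable rational approximation of $f$ within $1/4$. For a limit or lower limit, totality would be equivalent to $\tilde f>1$ for all large $\ell$. For a supremum it would be equivalent to $\tilde f>1$ for some $\ell$, and for an infimum to $\tilde f>1$ for all $\ell$. Each of these conditions is in $\Sigma_2$. ∎

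Corollary 2 does not exclude upper limits or iterated limits. We do not give a formula for channels that are not regular.

## IV. Proof of Theorem 1

An approximately covert ensemble can be repeated only a limited number of times. We therefore need a coding lemma whose error does not grow with $\ell$.

**Lemma 1.** *Fix an $\ell$-letter ensemble, $\gamma>0$, and $n=k\ell$. Put $J_{12}=J_1J_2$, and suppose that $n(e_S+3\gamma)\le\log J_S\le n(b_S-3\gamma)$ for all $S$. Then some $(J_1,J_2,n)$ code has*

$$
P_e+\|\tau_{E^n}-\rho_{E^\ell}^{\otimes k}\|_1=O\big(1/(\gamma\sqrt k)+2^{-\gamma n/2}\big),
$$

*where the constant depends only on the dimensions of $B$ and $E$.*

Sections IV-A to IV-C prove the lemma.

### A. Random Codebook Generation and Encoding

Draw codewords $X_1^k(m_1)$ and $X_2^k(m_2)$ independently with i.i.d. symbols. Given these, draw each $X_3^k(m_1,m_2)$ independently from $p_{X_3|X_1X_2}^{\otimes k}$. Each transmitter sends the product of the states named by its codeword.

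Write $X_{12}=(X_1,X_2,X_3)$, and let $X_\emptyset$ be constant. Fix a message pair and an output $Y\in\{B,E\}$. For $S\in\{\emptyset,1,2,12\}$, let $\rho_S$ be the expected state of $Y^n$ given $X_S^k$, and let $H_S=kH(Y^\ell|X_S)$. Let $\Pi_S$ project onto the eigenvalues of $\rho_S$ in $[2^{-H_S-\gamma n},2^{-H_S+\gamma n}]$. Then

$$
\operatorname{Tr}\Pi_S\le2^{H_S+\gamma n},\qquad \Pi_S\preceq2^{H_S+\gamma n}\rho_S,\qquad \Pi_S\rho_S\Pi_S\preceq2^{-H_S+\gamma n}\mathbb I.\tag{2}
$$

Sample the codewords, and then sample an eigenvector of $\rho_S$ with probability equal to its eigenvalue. The logarithm of that eigenvalue is a sum of $k$ i.i.d. variables with variance $O(\ell^2)$, and its mean is $-H_S$. Chebyshev's inequality gives

$$
\mathbb E\operatorname{Tr}[(\mathbb I-\Pi_S)\rho_{12}]=\mathbb E\operatorname{Tr}[(\mathbb I-\Pi_S)\rho_S]\le\epsilon=O(1/(\gamma^2k)).
$$

The gentle operator lemma states that $\|\rho-\Pi\rho\Pi\|_1\le2\sqrt{\operatorname{Tr}[(\mathbb I-\Pi)\rho]}$ [18]. Conjugating $\rho_{12}$ by a bounded product of the $\Pi_S$ therefore moves it by $O(\sqrt\epsilon)$ in expected trace norm. The same holds for $\rho_S$ conjugated by $\Pi_\emptyset\Pi_S$.

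### B. Decoding and Error Probability Analysis

Take $Y=B$. Following [6], decode with the square-root measurement of the operators $\Upsilon_m=\Pi_\emptyset\Pi_1\Pi_{12}\Pi_1\Pi_\emptyset$, formed from the codewords of $m=(m_1,m_2)$. At a cost of $O(\sqrt\epsilon)$, replace the received state by $\tilde\rho=\Pi_2\rho_{12}\Pi_2$. The Hayashi–Nagaoka inequality [18] bounds the remaining error by

$$
2\operatorname{Tr}[\tilde\rho(\mathbb I-\Upsilon_m)]+4\sum_{m'\ne m}\operatorname{Tr}[\tilde\rho\,\Upsilon_{m'}].
$$

The first term has mean $O(\sqrt\epsilon)$. We bound the others using (2).

- Suppose only $m_1$ differs. Given $X_2^k(m_2)$, the two operators are independent and $\tilde\rho$ has mean $\Pi_2\rho_2\Pi_2$. The term has mean at most $2^{H_{12}-H_2+2\gamma n}=2^{-n(b_1-2\gamma)}$.
- Suppose only $m_2$ differs. Given the transmitted codewords, $\mathbb E\Upsilon_{m'}\preceq2^{H_{12}+\gamma n}\Pi_\emptyset\Pi_1\rho_1\Pi_1\Pi_\emptyset\preceq2^{-n(b_2-2\gamma)}\mathbb I$.
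- Suppose both differ. Since $\Pi_1\rho_1\Pi_1\preceq\rho_1$, we get $\mathbb E\Upsilon_{m'}\preceq2^{H_{12}+\gamma n}\Pi_\emptyset\rho_\emptyset\Pi_\emptyset\preceq2^{-n(b_{12}-2\gamma)}\mathbb I$.

Hence $\mathbb EP_e=O(\sqrt\epsilon+2^{-\gamma n})$.

### C. Covertness Analysis

Take $Y=E$. For an operator-valued function $g$ of $X_S^k$, define

$$
D_Sg=g-\mathbb Eg\quad(S=1,2),\qquad D_{12}g=g-\mathbb E[g|X_1^k]-\mathbb E[g|X_2^k]+\mathbb Eg.
$$

Then $\tau_{E^n}-\rho_\emptyset$ is the sum over $S\in\{1,2,12\}$ of the average of $D_S\rho_S$ over the $J_S$ relevant messages. Replacing $\rho_S$ by $\hat\rho_S=\Pi_\emptyset\Pi_S\rho_S\Pi_S\Pi_\emptyset$ costs $O(\sqrt\epsilon)$.

Each $D_S$ is an orthogonal projection for the inner product $\mathbb E\operatorname{Tr}[g^\dagger g']$. Two different summands in an average are independent and centered given the codeword they share, if any, so they are orthogonal. Also $\|\hat\rho_S\|_2^2\le2^{-H_S+\gamma n}$. By Cauchy–Schwarz, the expected trace norm of each average is at most

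$$
\big(\operatorname{Tr}\Pi_\emptyset\cdot2^{-H_S+\gamma n}/J_S\big)^{1/2}\le2^{-\gamma n/2}.
$$

Choosing one codebook proves Lemma 1.

### D. Achievability

Independence of $X_1$ and $X_2$ gives $e_1+e_2\le e_{12}$ and $b_{12}\le b_1+b_2$. The ensemble that witnesses regularity therefore admits a pair $R^*$ with $e_S<R_S^*<b_S$ for all $S$.

Let $R\in\mathcal R_\infty$ and $\lambda\in(0,1)$, and put $R'=(1-\lambda)R+\lambda R^*$. In a block of length $\ell$, use an ensemble for $R$ on $\lfloor(1-\lambda)\ell\rfloor$ letters. Fill the rest with independent copies of the witnessing ensemble and $O(1)$ innocent letters. The information quantities add. Thus, for some $\gamma>0$ and all large $\ell$, we obtain ensembles with $e_S+4\gamma\le R_S'\le b_S-4\gamma$ and $\delta_\ell\triangleq\|\rho_{E^\ell}-\rho_0^{\otimes\ell}\|_1\to0$.

Given $n$, apply Lemma 1 with $\ell=\lfloor n/k\rfloor$ and pad with innocent states. Let $k\to\infty$ so slowly that $\ell\to\infty$ and $k\delta_\ell\to0$. Then $R'$ is achievable, and letting $\lambda\to0$ gives $R\in\mathcal C$.

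### E. Converse

Given a code, take $\ell=n$, $X_1=M_1$, $X_2=M_2$, and $X_3=(M_1,M_2)$. Then $ne_S\le\log J_S$. Fano's inequality and data processing give $\log J_S\le nb_S+o(n)$. So every achievable pair lies in $\mathcal R_\infty$. This set is closed, because moving a pair by at most $\delta/2$ in each coordinate takes $\mathcal R_{\ell,\delta}$ into $\mathcal R_{\ell,2\delta}$. ∎

## V. Proof of Theorem 2

The channel is built around two *cores*, indexed by $i\in\{\mathsf a,\mathsf b\}$. Core $i$ takes $m_i$ qubits from each transmitter. It gives $3m_i$ qubits to the receiver and $m_i$ bits to the warden.

Suppose the cores are used $k_{\mathsf a}$ and $k_{\mathsf b}$ times. Put $N=m_{\mathsf a}k_{\mathsf a}+m_{\mathsf b}k_{\mathsf b}$, and let $z\in\mathbb F_2^N$ be the warden's output. We say that $(k_{\mathsf a},k_{\mathsf b})$ has *loss* at most $d$ if, for fixed inputs of Transmitters 1 and 2, the helper can send at least $N-d$ bits without error while $z$ is uniform for every value of those bits.

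**Lemma 2.** *From $\mathsf P$ one can compute two rational cores, with $m_{\mathsf a},m_{\mathsf b}\ge2$, that have the following properties. Here $\rho$ is any input that is a product across the transmitters, and $0\preceq\Lambda\preceq\mathbb I$ is any test by the receiver.*

1. *The pair $(1,0)$ has loss $0$. For all $(k_{\mathsf a},k_{\mathsf b})$ and $\rho$, the receiver's state has entropy at least $2N$, and $\mathbb P[\Lambda\text{ accepts}]\le(2^N\overline{\mathrm{tr}}\,\Lambda)^{1/2}$.*
2. *If $\mathsf P$ is total, then for every $\epsilon>0$ some $(k_{\mathsf a},k_{\mathsf b})$ with $k_{\mathsf b}\ge1$ has loss at most $\epsilon k_{\mathsf b}$.*
3. *If $\mathsf P$ is not total, there are $c,C>0$ such that, for all $(k_{\mathsf a},k_{\mathsf b})$ and $\rho$, some set $Z$ with $|Z|\le2^{N-ck_{\mathsf b}}$ satisfies, for all $\Lambda$,*
$$
\mathbb P[\Lambda\text{ accepts},\ z\notin Z]\le C\big(2^{N-ck_{\mathsf b}}\,\overline{\mathrm{tr}}\,\Lambda\big)^{1/2}.
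$$

The proof of Lemma 2 is in Section VI.

### A. Channel Construction

One channel use consists of three links with independent noise. Classical inputs are measured in the standard basis.

On link $i\in\{\mathsf a,\mathsf b\}$, Transmitter $t$ sends $m_i$ qubits and a symbol $u_t\in\{*\}\cup\mathbb F_2^{m_i}$.

- The link is *active* if no symbol is $*$ and $u_1+u_2=u_3$. Core $i$ then acts on the qubits, and the warden also receives a *tag*. On link $\mathsf a$ the channel tosses a fair coin $s\in\{1,2\}$ and reveals it to the warden, and the tag is $u_s$. On link $\mathsf b$ the tag is $u_1+u_2$.
- The link is *idle* if all three symbols are $*$. The receiver gets the maximally mixed state. The warden gets a uniform symbol from the same alphabet as in the active case.
- Otherwise the receiver gets the maximally mixed state and the warden gets an alarm symbol.

On link $\mathsf c$, the helper sends $p\in\{*,0,1\}$. If $p=*$, the receiver and the warden get independent fair bits. Otherwise we call $p$ a *pulse*. The receiver then gets $p$, and the warden gets a Bernoulli$(5/8)$ bit.

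The innocent input has every symbol equal to $*$. Thus $\rho_0$ is uniform on the outputs without an alarm.

### B. Achievability When $\mathsf P$ Is Total

Fix $0<R<m_{\mathsf a}/2$, and let $J_1=J_2=\lfloor2^{nR}\rfloor$ and $J=J_1J_2$. Let $\epsilon\to0$ sufficiently slowly with $n$. Repeat the block of Lemma 2(2) until core $\mathsf b$ is used $\Theta(\sqrt{n/\epsilon})$ times. This takes $o(n)$ uses of each core. Then add blocks $(1,0)$ until

$$
\log J-\log n-m_{\mathsf a}<N\le\log J-\log n.
$$

For large $n$ we have $k_{\mathsf a},k_{\mathsf b}\le n$. Moreover $k_{\mathsf b}/\sqrt n\to\infty$, and the total loss is $o(\sqrt n)$. All other uses of links $\mathsf a$ and $\mathsf b$ are idle. The helper sends $(M_1,M_2)$ through the cores, except for $q=o(\sqrt n)$ bits, where $q\ge\log n$.

*The remaining bits.* For each of the $2^q$ values, draw $2^q$ codewords for link $\mathsf c$. Each symbol is independently a uniform pulse with probability $\pi=8q/n$, and is $*$ otherwise. The helper sends a random codeword of the right value. The receiver looks for a codeword whose pulses all match its output. The expected error is at most $2^{2q}(1-\pi/2)^n\le2^{2q}e^{-4q}\to0$.

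We have $\chi^2(\mathrm{Bern}(5/8)\|\mathrm{Bern}(1/2))=1/16$. So for each value of the $q$ bits, the warden's output on link $\mathsf c$ has expected $\chi^2$-divergence from uniform at most

$$
2^{-q}(1+\pi/16)^n+(1+\pi^2/16)^n-1\le2^{-q}e^{q/2}+e^{4q^2/n}-1\to0.
$$

*The tags.* For each message of Transmitter $t\in\{1,2\}$, draw its active symbols uniformly from $\mathbb F_2^N$. The helper sends their sum. Let $K_t$ count the active uses of link $\mathsf a$ with $s=t$, and condition on the coins.

Two message pairs yield the same tags with probability $2^{m_{\mathsf a}K_t-N}$ if they share only message $t$, and with probability $2^{-N}$ if they share neither. The expected $\chi^2$-divergence of the tags from uniform is therefore at most

$$
2^N/J+2^{m_{\mathsf a}K_1}/J_1+2^{m_{\mathsf a}K_2}/J_2.
$$

This tends to zero in probability over the coins. Indeed, $\log J_t\ge(m_{\mathsf a}k_{\mathsf a}+m_{\mathsf b}k_{\mathsf b})/2$, while $K_t$ has mean $k_{\mathsf a}/2$ and standard deviation $O(\sqrt n)=o(k_{\mathsf b})$.

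Given the messages and coins, $z$ and the idle outputs are uniform and independent of link $\mathsf c$. By the triangle inequality, some choice of the codebooks is both reliable and covert. Since $m_{\mathsf a}\ge2$ and $\mathcal C$ is closed, $(1,1)\in\mathcal C$.

### C. Converse When $\mathsf P$ Is Not Total

Consider codes with $P_e\to0$ and $\delta=\|\tau_{E^n}-\rho_0^{\otimes n}\|_1\to0$. Put $M=(M_1,M_2)$ and $J=J_1J_2$.

*Step 1: The symbols are nearly deterministic.* Let $\mathbf u_t$ be the sequence of symbols of Transmitter $t$ on links $\mathsf a$ and $\mathsf b$. An alarm occurs with probability at most $\delta$. Given $M$, the three sequences are independent, and without an alarm any two determine the third. Therefore

$$
\mathbb P[\text{no alarm}\mid M]\le\max_{\mathbf u}\mathbb P[\mathbf u_t=\mathbf u\mid M].
$$

So, with probability $1-O(\delta)$, the sequences equal fixed functions $\hat{\mathbf u}_1(M_1)$, $\hat{\mathbf u}_2(M_2)$, and $\hat{\mathbf u}_3(M)$.

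The patterns of $*$ in $\mathbf u_1$ and $\mathbf u_2$ are independent and agree with probability at least $1-\delta$. Hence they equal one fixed pattern with probability $1-O(\delta)$. Let $k_{\mathsf a}$ and $k_{\mathsf b}$ count the active uses in that pattern.

Now consider the probability that more than half of the warden's bits on link $\mathsf c$ are ones. It increases with the number of pulses. By the central limit theorem, for large $n$ it exceeds its innocent value by a positive constant once there are $\sqrt n$ pulses. So there are at most $\sqrt n$ pulses with probability $1-O(\delta)$.

Let $\mathcal G$ be the event that no alarm occurs and all of these conclusions hold. Then $\mathbb P[\mathcal G]=1-O(\delta)$.

*Step 2: Lower bounds on the message sizes.* A set that contains the warden's output whenever $\mathcal G$ occurs has probability $1-O(\delta)$ under $\rho_0^{\otimes n}$. On $\mathcal G$, given the coins, the active tags of link $\mathsf a$ with $s=t$ take at most $J_t$ values. With $K_t\sim\mathrm{Bin}(k_{\mathsf a},1/2)$, this gives $\mathbb E\min\{1,J_t2^{-m_{\mathsf a}K_t}\}=1-O(\delta)$. Likewise, all the active tags together take at most $J$ values. Thus, for large $n$,

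$$
\mathbb P[m_{\mathsf a}K_t\ge\log J_t+1]=O(\delta),\qquad J\ge2^{N-1}.\tag{3}
$$

*Step 3: Reduction to the cores.* Let $\rho^\mu$ be the state of the active qubits given $M=\mu$ and $\mathbf u_t=\hat{\mathbf u}_t$ for all $t$. It is a product across the transmitters. Let $\Lambda_\mu$ be the decoding operator for $\mu$, averaged over maximally mixed states in the idle uses and uniform bits on link $\mathsf c$. Then $\sum_\mu\overline{\mathrm{tr}}\,\Lambda_\mu=1$.

With at most $\sqrt n$ pulses, the law of the receiver's bits on link $\mathsf c$ is at most $2^{\sqrt n}$ times the uniform law. Summing over the pulse sequences gives, for any sets $Z_\mu$,

$$
\mathbb P[\mathcal G,\ \text{correct decoding},\ z\notin Z_M]\le\frac{2^{\sqrt n}}J\sum_\mu\mathbb P_{\rho^\mu}[\Lambda_\mu\text{ accepts},\ z\notin Z_\mu].\tag{4}
$$

Take $Z_\mu=\emptyset$. Lemma 2(1) and Cauchy–Schwarz give $1-o(1)\le2^{\sqrt n}(2^N/J)^{1/2}$. Hence, for large $n$,

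$$
\log J\le N+2\sqrt n+1.\tag{5}
$$

*Step 4: Core $\mathsf b$ is rarely used.* Let $Z_\mu$ be the set that Lemma 2(3) assigns to $\rho^\mu$. Consider the warden outputs for which, for some $\mu$, the active tags are those of $\mu$ and $z\in Z_\mu$. Their probability under $\rho_0^{\otimes n}$ is at most $J2^{-N-ck_{\mathsf b}}$. Therefore

$$
\begin{aligned}
1-o(1)&\overset{(a)}\le J2^{-N-ck_{\mathsf b}}+C2^{\sqrt n}\big(2^{N-ck_{\mathsf b}}/J\big)^{1/2}\\
&\overset{(b)}\le2^{2\sqrt n+1-ck_{\mathsf b}}+C2^{\sqrt n+(1-ck_{\mathsf b})/2},
\end{aligned}
$$

where $(a)$ uses covertness for the event $z\in Z_M$ and (4) for its complement, and $(b)$ uses (3) and (5). It follows that $k_{\mathsf b}=O(\sqrt n)$.

*Step 5: Conclusion.* By (5), $\log J\le m_{\mathsf a}k_{\mathsf a}+O(\sqrt n)$. Suppose that $R_1+R_2>0$. Then $k_{\mathsf a}=\Theta(n)$. By (3) and the central limit theorem, $(\log J_t-m_{\mathsf a}k_{\mathsf a}/2)/\sqrt n\to\infty$ for both $t$. Adding these two statements contradicts the bound on $\log J$. Hence $\mathcal C=\{(0,0)\}$.

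### D. The Remaining Claims

Take any ensemble with $\rho_{E^\ell}=\rho_0^{\otimes\ell}$. It sends no pulses, since a pulse biases the warden's bit. The first two arguments of Step 1, with $\delta=0$, show that the active pattern is fixed and that the symbols are functions of $(X_1,X_2,X_3)$. The tags give $\ell e_{12}\ge N$, and Lemma 2(1) gives $\ell b_{12}\le3N-2N=N$. So the channel is not regular.

Next, use only link $\mathsf a$. Let $X_t=u_t$ be uniform for $t=1,2$, and let the helper send $X_3=u_1+u_2$ through the core. Then $b_1=b_2=b_{12}=e_{12}=m_{\mathsf a}$ and $e_1=e_2=m_{\mathsf a}/2$. Thus $(m_{\mathsf a}/2,m_{\mathsf a}/2)\in\mathcal R_{1,0}$, and Theorem 2 is proved. ∎

In Example 1, the arguments of Steps 1 and 2 give a fixed pattern with $k$ active uses, and $J_2\ge2^{k-1}$. The receiver's active outputs take at most $4^k$ values, so $J_1J_2\le2\cdot4^k$ for large $n$. Hence $R_1\le R_2$.

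## VI. Proof of Lemma 2

A subspace is *isotropic* for an alternating form if the form vanishes on it. It is *Lagrangian* if it also has half the dimension of the whole space.

**Lemma 3.** *From $\mathsf P$ one can compute, for $i\in\{\mathsf a,\mathsf b\}$, a space $V_i\cong\mathbb F_2^{2m_i}$ with $m_i\ge2$, together with:*

- *nondegenerate alternating forms $\omega_t(v,v')=\omega_1(v,G_tv')$ for $t\in[3]$;*
- *a subspace $F_i$ that is Lagrangian for $\omega_1$ and invariant under $G_2$.*

*Extend these to $V=V_{\mathsf a}^{k_{\mathsf a}}\oplus V_{\mathsf b}^{k_{\mathsf b}}$ and $F=F_{\mathsf a}^{k_{\mathsf a}}\oplus F_{\mathsf b}^{k_{\mathsf b}}$ by direct sums. Call $L\subseteq L_0\subseteq V$ admissible if $L_0$ is Lagrangian for $\omega_1$ and $\omega_2$, $L_0\cap F=0$, and $L$ is isotropic for $\omega_3$. Then:*

1. *For $(k_{\mathsf a},k_{\mathsf b})=(1,0)$ there is an admissible pair with $\dim L=N$.*
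2. *If $\mathsf P$ is total, then for every $\epsilon>0$ some $(k_{\mathsf a},k_{\mathsf b})$ with $k_{\mathsf b}\ge1$ has an admissible pair with $\dim L\ge N-\epsilon k_{\mathsf b}$.*
3. *If $\mathsf P$ is not total, there is $c_1>0$ such that, for all $(k_{\mathsf a},k_{\mathsf b})$, every $L$ isotropic for all three forms satisfies $(N-\dim L)+\dim(L\cap F)\ge4c_1k_{\mathsf b}$.*

The proof of Lemma 3 is in Section VII. We use one observation here and there. Let $L$ be isotropic for all three forms, with $\dim L=N-d$. Then $L$ and $G_tL$ both lie in the $\omega_1$-orthogonal complement of $L$, which has dimension $N+d$. Hence

$$
\{v\in L:G_tv\in L\}\text{ has codimension at most }2d\text{ in }L.\tag{6}
$$

### A. The Cores

Choose a symplectic basis of $V_i$ for each $\omega_t$. It labels the Hermitian Pauli strings of Transmitter $t$ as $P^{(t)}_v$, with $P_v^{(t)}P_{v'}^{(t)}$ proportional to $P^{(t)}_{v+v'}$ and commutation sign $(-1)^{\omega_t(v,v')}$. Tensor products extend the labeling to $V$. Define

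$$
P_v=P_v^{(1)}\otimes P_v^{(2)}\otimes P_v^{(3)}\quad(v\in V),\qquad O_w=P^{(1)}_{G_2w}\otimes P_w^{(2)}\otimes\mathbb I\quad(w\in F).
$$

The $O_w$ commute with one another because $F$ is isotropic and $G_2$-invariant. They commute with every $P_v$ because $\omega_1(v,G_2w)+\omega_2(v,w)=0$.

Core $i$ measures $O_w$ for $w$ in a basis of $F_i$ and gives the outcomes to the warden. It then applies a uniformly random Pauli string that commutes with every $P_v$, and gives all the qubits to the receiver. This channel is rational. Over all uses, its second stage is the self-adjoint map

$$
\mathcal T(\sigma)=2^{-3N}\sum_{v\in V}\operatorname{Tr}[P_v\sigma]\,P_v.
$$

Let $\Pi_{Z^c}$ project onto the outcomes outside $Z$. It commutes with $\mathcal T(\Lambda)$. So the receiver's state is $\mathcal T(\rho)$, and

$$
\mathbb P[\Lambda\text{ accepts},\ z\notin Z]=\operatorname{Tr}[\rho\,\mathcal T(\Lambda)\Pi_{Z^c}].
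$$

For $\sigma\succeq0$ put $Q(\sigma)=\sum_v(\operatorname{Tr}P_v\sigma)^2=2^{3N}\operatorname{Tr}[\mathcal T(\sigma)^2]$. Cauchy–Schwarz gives

$$
\operatorname{Tr}[\sigma\mathcal T(\Lambda)\Pi_{Z^c}]\le\operatorname{Tr}[\mathcal T(\sigma)\Lambda]\le\big(Q(\sigma)\,\overline{\mathrm{tr}}\,\Lambda\big)^{1/2}.\tag{7}
$$

Let $\sigma=\sigma_1\otimes\sigma_2\otimes\sigma_3$, with each factor positive and of trace at most one. Parseval's identity gives, for each $t$,

$$
Q(\sigma)\le\sum_v(\operatorname{Tr}P_v^{(t)}\sigma_t)^2=2^N\operatorname{Tr}\sigma_t^2.\tag{8}
$$

The two bounds in part 1 follow, since the entropy of $\mathcal T(\rho)$ is at least $-\log\operatorname{Tr}[\mathcal T(\rho)^2]$.

### B. Encoding

Let $L\subseteq L_0$ be admissible. Transmitter $t\in\{1,2\}$ sends a joint eigenvector of the $P^{(t)}_v$ with $v\in L_0$. The helper writes $\dim L$ bits into the eigenvalues of $P_v^{(3)}$, for $v$ in a basis of $L$. The receiver recovers them by measuring the corresponding $P_v$.

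For nonzero $w\in F$ we have $w\notin L_0$, so $O_w$ has mean zero. Hence $z$ is uniform. With Lemma 3, this proves part 2 and the rest of part 1.

### C. Arbitrary Inputs

Assume that $\mathsf P$ is not total. First take a product of three stabilizer states, with Lagrangians $L_1,L_2,L_3$. Put $L=L_1\cap L_2\cap L_3$, $d=N-\dim L$, and $d'=\dim(L\cap F)$. Then $Q=2^{N-d}$.

If $w\in L\cap F$ and $G_2w\in L$, then $O_w$ has a definite value. By (6), $z$ takes at most $2^{N-d'+2d}$ values. Set $\eta=2^{-c_1k_{\mathsf b}/48}$. By Lemma 3(3), either $d\ge c_1k_{\mathsf b}$ or $d'-2d\ge c_1k_{\mathsf b}$. So every such product satisfies

$$
Q\le2^N\eta^{48}\qquad\text{or}\qquad z\text{ takes at most }2^N\eta^{48}\text{ values}.\tag{9}
$$

We use the inverse theorem [13, Theorem 1.3] in the following form. There is an absolute constant $\kappa\ge1$ such that every unit vector $\psi$ on $N$ qubits satisfies

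$$
\max_{\phi\text{ stabilizer}}|\langle\phi|\psi\rangle|^2\ge\kappa^{-1}\Big(2^{-N}\sum_{P}\langle\psi|P|\psi\rangle^4\Big)^\kappa.
$$

The sum runs over the Hermitian Pauli strings, and the quantity in parentheses is the eighth power of the Gowers-3 norm of $\psi$. By rescaling, if $\|r\|\le1$ and $|\langle\phi|r\rangle|\le\eta$ for all stabilizer states $\phi$, then

$$
\sum_P\langle r|P|r\rangle^4\le2\cdot2^N\eta^{2/\kappa}.\tag{10}
$$

Now let $\rho=\rho_1\otimes\rho_2\otimes\rho_3$. Let $\rho_t'$ be the part of $\rho_t$ with eigenvalues at least $\eta$, so that its rank is at most $\eta^{-1}$. The difference $\rho-\rho_1'\otimes\rho_2'\otimes\rho_3'$ is a sum of three positive product operators. By (8), each has $Q\le2^N\eta$.

Fix an eigenbasis of the support of each $\rho_t'$, and decompose each basis vector $\psi$ as follows. Start with $r=\psi$. While some stabilizer state has $|\langle\phi|r\rangle|>\eta$, subtract $\langle\phi|r\rangle\phi$ from $r$. Each step lowers $\|r\|^2$ by more than $\eta^2$. We obtain $\psi=a+r$, where $r$ satisfies (10), $\|a\|\le2$, and $a$ is a combination of at most $\eta^{-2}$ stabilizer states with coefficients of modulus at most one.

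At most $\eta^{-9}$ products of three stabilizer states arise in this way. Let $Z$ be the union of the supports of $z$ over those that satisfy the second alternative in (9). Then $|Z|\le2^N\eta^{39}$, and $Z$ does not depend on $\Lambda$.

Consider the seminorm $\|x\|_*=\langle x|\mathcal T(\Lambda)\Pi_{Z^c}|x\rangle^{1/2}$. For basis vectors $\psi_t=a_t+r_t$, write

$$
\psi_1\psi_2\psi_3=r_1\psi_2\psi_3+a_1r_2\psi_3+a_1a_2r_3+a_1a_2a_3,
$$

where tensor signs are omitted. By (10), Cauchy–Schwarz, and Parseval's identity, each of the first three terms has $Q=O(2^N\eta^{1/\kappa})$. The last term expands into at most $\eta^{-6}$ stabilizer products. Each of these has seminorm zero or has $Q\le2^N\eta^{48}$. The triangle inequality and (7) give

$$
\|\psi_1\psi_2\psi_3\|_*\le(2^N\overline{\mathrm{tr}}\,\Lambda)^{1/4}\big(O(\eta^{1/(4\kappa)})+\eta^6\big).
$$

Square this bound and sum it with the eigenvalues as weights. Then add the three discarded operators, using (7). The result is

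$$
\operatorname{Tr}[\rho\,\mathcal T(\Lambda)\Pi_{Z^c}]=O\Big(\big(2^N\eta^{1/\kappa}\,\overline{\mathrm{tr}}\,\Lambda\big)^{1/2}\Big).
$$

This is part 3 with $c=c_1/(48\kappa)$. ∎

## VII. Proof of Lemma 3

A *system* is a finite set of equations between noncommutative polynomials over $\mathbb F_2$. When matrices are assigned to its variables, the *defect* is the largest rank of the difference between the two sides of an equation. Constants below may depend on $\mathsf P$, but not on the sizes of the matrices.

**Lemma 4.** *From $\mathsf P$ one can compute a system without constant terms and a monomial $w_0$ with the following property. The machine $\mathsf P$ is not total if and only if there is a constant $C$ such that $\operatorname{rank}w_0\le C\cdot\mathrm{defect}$ for every assignment of square matrices over $\mathbb F_2$.*

The proof of Lemma 4 is in Section VIII.

### A. Normal Form

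Let the variables of Lemma 4 have size $k_{\mathsf a}\times k_{\mathsf a}$. Add variables $\alpha$ and $\beta$, of sizes $k_{\mathsf b}\times k_{\mathsf a}$ and $k_{\mathsf a}\times k_{\mathsf b}$, and the equation $\alpha w_0\beta=1$. We say that the domain and range of each variable have *sort* $\mathsf a$ or $\mathsf b$.

Next, introduce a variable for every intermediate sum and product. Using variables constrained to equal the identity, write an equality $x=y$ as $x\cdot1=y$, and make copies of variables where needed. Each equation then has the form $xy=z$, $x+y=z$, or $x=1$, with distinct variables.

An old assignment extends with no larger defect. By subadditivity of rank, restricting a new assignment multiplies the defect by at most a constant. Consequently:

- There is an exact solution of size $(1,0)$, obtained by setting the original variables to zero.
- If $\mathsf P$ is total, there are assignments with $k_{\mathsf b}\ge1$ and arbitrarily small ratio $\mathrm{defect}/k_{\mathsf b}$. To obtain them, take $k_{\mathsf b}=\operatorname{rank}w_0$.
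- If $\mathsf P$ is not total, then $k_{\mathsf b}=O(\mathrm{defect})$ for every assignment.

### B. Construction of the Forms

Create one *vertex* for each variable and one for each equation. Choose a field $\mathbb K=\mathbb F_{2^\nu}$, with $\nu\ge2$, that contains a nonzero element $\lambda_j$ for each vertex $j$, such that these elements have distinct minimal polynomials over $\mathbb F_2$.

A variable vertex carries two coordinates in $\mathbb K$, with the sorts of its domain and its range. An equation vertex $\gamma$ carries three coordinates $(\xi,\eta,\zeta)$. Define maps $B_{x\gamma}$ from an equation to its variables by the following table.

| Equation | to $x$ | to $y$ | to $z$ |
|---|---|---|---|
| $xy=z$ | $(\eta,\zeta)$ | $(\xi,\eta)$ | $(\xi,\zeta)$ |
| $x+y=z$ | $(\xi,\zeta)$ | $(\xi,\eta)$ | $(\xi,\eta+\zeta)$ |
| $x=1$ | $(\xi,\xi)$ | | |

Give the coordinates of $\gamma$ sorts that these maps preserve. For $x=1$, give all three the sort of $x$.

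Let $U_i$ be the span of all coordinates of sort $i$, and put $m_i=\dim U_i$ and $V_i=U_i\oplus U_i$. In $U=U_{\mathsf a}^{k_{\mathsf a}}\oplus U_{\mathsf b}^{k_{\mathsf b}}$, a coordinate of sort $i$ takes values in $\mathbb K^{k_i}$, and $V=U\oplus U$. Equip $U$ with the form $\langle u,\varphi\rangle=\operatorname{tr}_{\mathbb K/\mathbb F_2}(u^{\mathsf T}\varphi)$.

Let $A_1=1$, let $A_2$ multiply vertex $j$ by $\lambda_j$, and let $A_3=1+B$, where $B$ is the sum of all the $B_{x\gamma}$. Since $B^2=0$, all three maps are invertible. Put

$$
\omega_t\big((u,\varphi),(u',\varphi')\big)=\langle A_tu,\varphi'\rangle+\langle A_tu',\varphi\rangle,\qquad G_t=A_t\oplus A_t^{\mathsf T}.
$$

Let $U'$ be the span of the first coordinates of the vertices, and let $U''$ be the span of the others. Set $F=\{(u,\varphi):u\in U'',\ \varphi\in U'\}$. These objects respect the sorts and have the properties listed at the start of Lemma 3.

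### C. From Matrices to Subspaces

Take an assignment $x\mapsto\hat x$, and let the matrices act $\mathbb K$-linearly. At a variable vertex $x$, take the subspace $\{(\xi,\hat x\xi)\}$. At the three kinds of equation vertices, take respectively

$$
\{(\xi,\hat y\xi,\hat x\hat y\xi)\},\qquad\{(\xi,\hat y\xi,\hat x\xi)\},\qquad\{(\xi,0,0)\}.
$$

Their direct sum $W$ is a complement of $U''$ and is invariant under $A_2$. Thus $L_0=W\oplus W^\perp$ is Lagrangian for $\omega_1$ and $\omega_2$, and $L_0\cap F=0$.

By the table, $W_1=\{u\in W:Bu\in W\}$ has codimension $O(\mathrm{defect})$ in $W$. The subspace $L=W_1\oplus W^\perp$ is isotropic for $\omega_3$. This proves parts 1 and 2.

### D. From Subspaces to Matrices

Let $L$ be isotropic for all three forms, with $d=N-\dim L$ and $d'=\dim(L\cap F)$. By the Chinese remainder theorem, the projection $\pi_j$ of $V$ onto vertex $j$ is a fixed $\mathbb F_2$-polynomial in $G_2$. The operator $H_{x\gamma}=\pi_xG_3\pi_\gamma$ maps $(u,\varphi)$ to $(B_{x\gamma}u_\gamma,0)$. Applying (6) a bounded number of times shows that

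$$
L'=\{v\in L:H_{x\gamma}v\in L\text{ for all }x,\gamma\}
$$

has codimension $O(d)$ in $L$.

For a variable $x$, let $W_x$ be the set of vectors $u$ at vertex $x$ with $(u,0)\in L$. Put $E_x=\{\eta:(0,\eta)\in W_x\}$. This space embeds in $L\cap F$, so $\dim E_x\le d'$. Choose an $\mathbb F_2$-linear map $\hat x$ such that $\eta+\hat x\xi\in E_x$ for all $(\xi,\eta)\in W_x$. These maps form an assignment of size $(\nu k_{\mathsf a},\nu k_{\mathsf b})$.

Fix an equation $\gamma$. The map that sends $(u,\varphi)$ to the first coordinate of $u_\gamma$ is onto and vanishes on $F$. Also $L'+F$ has codimension $O(d+d')$ in $V$. So, for every $\xi$ in a subspace of codimension $O(d+d')$, some element of $L'$ has $u_\gamma=(\xi,\eta,\zeta)$. For that element, each pair in the table lies in the corresponding space $W_x$, $W_y$, or $W_z$.

For the equation $xy=z$, this gives

$$
\eta+\hat y\xi\in E_y,\qquad\zeta+\hat x\eta\in E_x,\qquad\zeta+\hat z\xi\in E_z.
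$$

Hence $(\hat x\hat y+\hat z)\xi\in\hat xE_y+E_x+E_z$. The other two kinds of equations give $(\hat x+\hat y+\hat z)\xi\in E_x+E_y+E_z$ and $(\hat x+1)\xi\in E_x$.

The defect is therefore $O(d+d')$. If $\mathsf P$ is not total, it follows that $k_{\mathsf b}=O(d+d')$, which is part 3. ∎

## VIII. Proof of Lemma 4

### A. A Counter Machine with Signs

Each state of a counter machine has either one transition that increments a counter, or a pair of transitions on one counter. In the second case, one transition decrements the counter if it is positive, and the other is taken if it is zero. Such machines effectively simulate Turing machines [9].

Build a machine that starts with zero counters and simulates $\mathsf P$ on the inputs $0,1,2,\dots$ in turn. After each simulating transition it increments a clock counter. Give all these transitions the sign $+1$. Whenever a simulation halts, a loop empties the clock, using three transitions per unit. Give the transitions of this loop the sign $-1$.

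The run is infinite. Let $(q_i,\mathbf c_i)$ be the configuration after $i$ steps, and let $h_i$ be the sum of the first $i$ signs. If $\mathsf P$ is total, each completed round lowers the sum, so $\inf_ih_i=-\infty$. Otherwise all but finitely many signs are $+1$, so $h_i=i-O(1)$.

### B. The System

Take a variable for each state $q$, and variables $g_j,o_j$ for each counter $j$. Require variables of different counters to commute. To a transition from $q$ to $q'$ on counter $j$, attach the pair of words

$$
(\lambda,\lambda')=\begin{cases}(q,\ q'g_j)&\text{for an increment},\\(qg_j,\ q')&\text{for a decrement},\\(qo_j,\ q'o_j)&\text{for a zero test}.\end{cases}
$$

Put $(l,r)=(2,1)$ if the sign of the transition is $+1$, and $(l,r)=(1,2)$ otherwise. For each transition, introduce an $l\times r$ array $S$ and an $r\times l$ array $X$ of new variables. Require the entries of $X$ to commute with every $g_j$ and $o_j$, and impose entrywise

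$$
I_l\otimes\lambda=S\,(I_r\otimes\lambda')\,X.\tag{11}
$$

No equation has a constant term. Finally, let $w_i=q_i\prod_jg_j^{\mathbf c_i(j)}o_j$.

### C. The Inequality Holds When $\mathsf P$ Is Not Total

Take an assignment with defect $d$, and consider the transition made from configuration $i$. After $O(i+1)$ swaps of variables of different counters, $w_i$ becomes $\lambda w$ and $w_{i+1}$ becomes $\lambda'w$. Here $w$ is a word of length $O(i+1)$ in the counter variables.

Multiply (11) on the right by $I_l\otimes w$, and move $w$ past $X$. Each swap changes a product by a matrix of rank $O(d)$. Thus

$$
l\operatorname{rank}w_i\le r\operatorname{rank}w_{i+1}+O((i+1)d).
$$

Since $l/r=2^{h_{i+1}-h_i}$, we obtain

$$
2^{-h_i}\operatorname{rank}w_i\le2^{-h_{i+1}}\operatorname{rank}w_{i+1}+O\big((i+1)2^{-h_i}d\big).
$$

Sum over $i$. The ranks are bounded by the size of the matrices, and $h_i=i-O(1)$. Hence $\operatorname{rank}w_0=O(d)$.

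### D. The Inequality Fails When $\mathsf P$ Is Total

Fix $T$. Give each counter a space with basis $|*\rangle,|0\rangle,\dots,|T\rangle$, and let $Y$ be the tensor product of these spaces. On the factor of counter $j$, let $o_j=|0\rangle\langle*|$ and $g_j=\sum_{0\le c<T}|c+1\rangle\langle c|$. The matrices act on

$$
\bigoplus_{i=0}^T\mathbb F_2^{D_i}\otimes Y,\qquad D_i=2^{T+h_i}.
$$

On level $i$, the state variable $q$ acts as $I\otimes|\mathbf c_i\rangle\langle\mathbf c_i|$ if $q=q_i$, and as zero otherwise.

Fix a transition. Its word $\lambda$ vanishes on level $i$ unless this is the transition made from configuration $i$. Suppose that it is, with $i<T$. Then there is a basis vector $|y\rangle$ of $Y$ such that $\lambda=I\otimes|\mathbf c_i\rangle\langle y|$ on level $i$ and $\lambda'=I\otimes|\mathbf c_{i+1}\rangle\langle y|$ on level $i+1$.

Since $lD_i=rD_{i+1}$, there is an isomorphism $\Phi_i:(\mathbb F_2^{D_i})^l\to(\mathbb F_2^{D_{i+1}})^r$. Summing over all such $i$, set

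$$
X=\sum_i\Phi_i\otimes I_Y,\qquad S=\sum_i\Phi_i^{-1}\otimes|\mathbf c_i\rangle\langle\mathbf c_{i+1}|.
$$

All the commutation equations hold exactly, and (11) holds on every level below $T$. The defect is therefore at most $D_T$, while $\operatorname{rank}w_0\ge D_0$. The ratio $D_0/D_T=2^{-h_T}$ is unbounded in $T$. ∎
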